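\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\uno}{\boldsymbol{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On modular decompositions of signatures for independent modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marichal, Mathonet, and Spizzichino gave a formula for the probability signature of a system in terms of the signatures of its modules. It is valid for all structures exactly when the relative quality function is decomposable, a condition they interpret as a weak form of independence. We ask what becomes of the formula when the modules really are independent. Lifetimes are assumed continuous and without ties.

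We characterize the modules that can be inserted into any independent environment. We then prove a rigidity theorem: two or more independent copies of a module with independent components give a decomposable quality function if and only if any two components of the module are identically distributed or fail in a deterministic order. If dependence inside the module is allowed, the admissible numbers of copies form an initial segment of $\{2,3,\ldots\}$ or a singleton, and all these sets occur.

Finally, we show that the supremum of the error of the formula, over all systems of $r\ge2$ independent modules, is exactly $1-r\,2^{1-r}/(2r-1)$. For $r$ independent copies of a fixed module satisfying a mild positivity condition, the largest error away from the first and last failures is zero, is of exact order $r^{-1/2}$, or tends to one.
\end{abstract}

\maketitle

\section{Introduction}

Let $C=[n]=\{1,\ldots,n\}$ be a set of components with lifetimes $T_1,\ldots,T_n$. Throughout the paper each $T_i$ has a continuous c.d.f.\ $F_i$ and ties have probability zero. A \emph{structure} on $C$ is always semicoherent: it is a nondecreasing function $\phi\colon2^C\to\{0,1\}$ with $\phi(\varnothing)=0$ and $\phi(C)=1$. We identify subsets with Boolean vectors and write $T_\phi$ for the lifetime of the system.

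The \emph{probability signature} lists the probabilities $\Pr(T_\phi=T_{k:n})$, where $T_{k:n}$ is the $k$-th failure time. It originates in Samaniego's work \cite{Sam85} on i.i.d.\ lifetimes. Let $C^{(k)}$ be the set of the $k$ longest-lived components, and let $q(A)=\Pr(C^{(|A|)}=A)$ be the \emph{relative quality function} \cite{MarMat11}. The signature is encoded by its tail
\[
\overline P_{n-k}~=~\Pr\big(\phi(C^{(k)})=1\big)~=~\sum_{|A|=k}q(A)\,\phi(A),\qquad0\le k\le n.
\]

Suppose that $C$ is partitioned into $r\ge2$ modules $C_1,\ldots,C_r$ of sizes $n_1,\ldots,n_r$, and that $\phi(A)=\psi(\chi_1(A_1),\ldots,\chi_r(A_r))$, where $A_j=A\cap C_j$ and $\psi,\chi_1,\ldots,\chi_r$ are structures. Let $q^{C_j}$ and $\overline P^j$ be the relative quality function and the tail signature of the $j$-th module. Call $(|A_1|,\ldots,|A_r|)$ the \emph{profile} of $A$. When $a_1+\cdots+a_r=k$, let $c(\bfa)$ be the probability that $C^{(k)}$ has profile $\bfa$. The \emph{modular formula} asserts that $\overline P_{n-k}$ equals
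\begin{equation}\label{eq:formula}
\widetilde P_{n-k}~=~\sum_{a_1+\cdots+a_r=k}c(\bfa)\,\widehat\psi\big(\overline P^1_{n_1-a_1},\ldots,\overline P^r_{n_r-a_r}\big),
\end{equation}
where $\widehat\psi$ is the multilinear extension of $\psi$. By multilinearity, $\widetilde P_{n-k}=\sum_{|A|=k}\widetilde q(A)\phi(A)$, where
\[
\widetilde q(A)~=~c(|A_1|,\ldots,|A_r|)\prod_{j=1}^rq^{C_j}(A_j).
\]

For i.i.d.\ lifetimes the two-module case of the formula is due to \cite{DaZheHu12,GerShpSpi11}. The general formula is due to Marichal, Mathonet, and Spizzichino \cite{MMS15}. They proved that it holds for all choices of the structures if and only if $q=\widetilde q$, in which case $q$ is called \emph{decomposable}. A similar factorization is assumed in \cite{Mar14} for subsignatures.

In \cite{MMS15} decomposability is interpreted as a weak form of independence, and the nonexchangeable examples are built by prescribing the law of the failure order. This leaves aside a basic model of a modular system, in which the \emph{modules are independent}, meaning that the $r$ vectors $(T_i)_{i\in C_j}$ are independent. When does the modular formula hold in this model, and how wrong can it be otherwise? We give the following answers.

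\begin{enumerate}
\item[1.] A module can be inserted into every independent environment if and only if, for every structure $\chi$ on it and every $k$, the event that its $k$-th failure is fatal is independent of the time of that failure (Theorem~\ref{thm:universal}).

\item[2.] Suppose that all components are independent and that two distinct lifetime laws occur in every module. Then $q$ is not decomposable, unless one of these laws lies entirely to the left of the other (Theorem~\ref{thm:rigid}). For identical modules this gives a complete classification (Corollary~\ref{cor:indep}). We also find all possible sets of numbers $r$ for which $r$ independent copies of an arbitrary module give a decomposable $q$ (Theorem~\ref{thm:spectrum}).

\item[3.] The best bound on $|\overline P_{n-k}-\widetilde P_{n-k}|$ valid for all systems of $r$ independent modules is $1-r\,2^{1-r}/(2r-1)$ (Theorem~\ref{thm:sharp}). For many copies of a fixed module, under a positivity condition and with $k/n$ bounded away from $0$ and $1$, the largest error has exactly three possible behaviors (Theorem~\ref{thm:three}).
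\end{enumerate}

Apart from \cite{MMS15}, the closest earlier work is that of Marichal, Mathonet, and Waldhauser \cite{MMW11}, who characterized the laws satisfying Samaniego's mixture representation; see also \cite{NavFer20,NSBB08}. Their condition is property (W) below. The failure orders of independent lifetimes form a very flexible family \cite{Bab26,Tur26}, and distinct lifetime laws can even produce a uniform order \cite{For23}. The rigidity we find therefore comes from repetition. The last step of its proof is essentially an identity of Lehmann \cite{Leh51}. The step before it is in the spirit of Luce's impossibility theorem on best and worst choices \cite{Luc59}.

Sections 2, 3, and 4 treat the three items in turn, and Section 5 concludes.

\section{Modular decomposition for independent modules}

Fix a module $M$ with $m$ components. Set $X(t)=\{i\in M:T_i>t\}$, $X(t-)=\{i\in M:T_i\ge t\}$, and $\Lambda=\Lambda_M=\sum_{i\in M}F_i$. With any $g\colon2^M\to\R$ we associate a function and a signed measure on $[0,\infty)$:
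\[
u_g(t)~=~\E\,g(X(t)),\qquad\mu_g(I)~=~\sum_{i\in M}\E\big[g(X(T_i-))\,\uno_{\{T_i\in I\}}\big].
\]
For the constant function $1$ we get $u_1=1$ and $\mu_1=d\Lambda$. In general
\[
|u_g(t)-u_g(s)|\le2\|g\|_\infty|\Lambda(t)-\Lambda(s)|\qquad\text{and}\qquad|\mu_g|\le\|g\|_\infty\,d\Lambda.
\]
Hence $u_g$ is a Lipschitz function of $\Lambda$, so it vanishes identically if $\int u_g^2\,d\Lambda=0$. Also, $|\mu_g|$ does not charge the level sets of $\Lambda$, so $\mu_g$ vanishes if its image under $\Lambda$ does.

Let $g^\circ(A)=\sum_{|B|=|A|}q^M(B)g(B)$, and call $g$ \emph{centered} if $g^\circ=0$. Every $g$ is the sum of the centered function $g-g^\circ$ and a function of $|A|$. A centered $g$ vanishes at $\varnothing$ and $M$, and $\mu_g$ has total mass $\sum_{A\ne\varnothing}q^M(A)g(A)=0$. We write $e_a$ for the indicator of the sets of size $a$.

For functions $g_j\colon2^{C_j}\to\R$, put
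\[
Q(g_1,\ldots,g_r)~=~\sum_{A\subseteq C}q(A)\prod_{j=1}^rg_j(A_j).
\]

\begin{lemma}\label{lem:Q}
\textup{(a)} The function $q$ is decomposable if and only if $Q(g_1,\ldots,g_r)=0$ whenever some $g_j$ is centered.

\textup{(b)} If the modules are independent and $\prod_jg_j(\varnothing)=0$, then
\begin{equation}\label{eq:Q}
Q(g_1,\ldots,g_r)~=~\sum_{j=1}^r\int\prod_{l\ne j}u_{g_l}\,d\mu_{g_j}.
\end{equation}
\end{lemma}

\begin{proof}
(a) Replacing $q$ by $\widetilde q$ in the definition of $Q$ gives $Q(g_1^\circ,\ldots,g_r^\circ)$. The claim follows by multilinearity.

(b) The sets $C^{(1)},\ldots,C^{(n)}$ are the sets of survivors just before the $n$ failures. Hence $Q=\sum_{i\in C}\E\prod_lg_l(X_l(T_i-))$, where $X_l$ refers to $C_l$. For $i\in C_j$, condition on the lifetimes in $C_j$ and use the fact that $X_l(t-)=X_l(t)$ almost surely for each fixed $t$.
\end{proof}

\begin{definition}
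The module $M$ has \emph{property} (W) if, for every structure $\chi$ on $M$ and every $t$,
\begin{equation}\label{eq:W}
\Pr(T_\chi>t)~=~\sum_{k=1}^m\Pr(T_\chi=T_{k:m})\Pr(T_{k:m}>t).
\end{equation}
It has \emph{property} (S) if, for every $\chi$ and every $k$, the event $(T_\chi=T_{k:m})$ is independent of $T_{k:m}$.
\end{definition}

Equation \eqref{eq:W} is Samaniego's representation, and the stronger property (S) is the fact from which it is usually derived. Property (S) holds whenever each $T_{k:m}$ is independent of the failure order. This is the weak exchangeability of \cite{NSBB08}, and it includes the exchangeable case. The first half of the next lemma restates \cite[Theorem~6]{MMW11}.

\begin{lemma}\label{lem:WS}
Property \textup{(W)} holds if and only if $u_g=0$ for every centered $g$. Property \textup{(S)} holds if and only if $u_g=0$ and $\mu_g=0$ for every centered $g$.
\end{lemma}

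\begin{proof}
The structures and the constants span all functions on $2^M$, so the functions $\chi-\chi^\circ$ span the centered ones. The two sides of \eqref{eq:W} are $u_\chi(t)$ and $u_{\chi^\circ}(t)$. This proves the first claim.

Let $Y_k=X(T_{k:m})$ and $Y_0=M$. The indicator of $(T_\chi=T_{k:m})$ is $\chi(Y_{k-1})-\chi(Y_k)$. So (S) says that $\E[g(Y_{k-1})-g(Y_k)\mid T_{k:m}]$ is constant for all $g$ and $k$. Taking $g$ supported on sets of one size, we see that (S) holds if and only if, for every $k$, each of $Y_{k-1}$ and $Y_k$ is independent of $T_{k:m}$. Equivalently, the two measures
\[
\mu_g(I)=\sum_k\E\big[g(Y_{k-1})\uno_{\{T_{k:m}\in I\}}\big],\qquad\mu'_g(I)=\sum_k\E\big[g(Y_k)\uno_{\{T_{k:m}\in I\}}\big]
\]
vanish for every centered $g$. For such a $g$ we have $u_g(t)=(\mu'_g-\mu_g)([0,t])$, which proves the second claim.
\end{proof}

\begin{theorem}\label{thm:universal}
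If the modules are independent and all have property \textup{(S)}, then $q$ is decomposable. Moreover, the following are equivalent for a module $M$.
\begin{enumerate}
\item[(i)] $M$ has property \textup{(S)}.
\item[(ii)] Whenever finitely many components, jointly independent of $M$, are added to $M$, the function $q$ is decomposable for the partition into $M$ and singletons.
\item[(iii)] The same holds whenever a single independent exponential component, of any rate, is added.
\end{enumerate}
\end{theorem}

\begin{proof}
If $g_j$ is centered and $C_j$ has property (S), then every term of \eqref{eq:Q} vanishes. This proves the first statement. It also proves (i)$\Rightarrow$(ii): apply \eqref{eq:Q} to $M$ and its complement, and note that a singleton carries no nonzero centered function. Clearly (ii)$\Rightarrow$(iii).

Assume (iii) and let $g$ be centered. For every rate $\lambda>0$,
\[
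0=Q(g,e_0)=-\int e^{-\lambda t}\,d\mu_g(t),\qquad0=Q(g,1)=\int u_g(t)\,\lambda e^{-\lambda t}\,dt.
\]
By uniqueness of Laplace transforms, $\mu_g=0$ and $u_g=0$.
\end{proof}

\begin{remark}
It is asked in \cite[Section~3]{MMS15} when the conditional probability that module $j$ works in state $C^{(k)}$, given the profile $\bfa$, equals $\overline P^j_{n_j-a_j}$. This equality says that $Q=0$ for $g_j=(\chi_j-\chi_j^\circ)e_{a_j}$ and $g_l=e_{a_l}$ $(l\ne j)$. By the proof above, it holds for every $\chi_j$ and in every independent environment if and only if module $j$ has property (S).
\end{remark}

\section{Modular decomposition for repeated modules}

Theorem~\ref{thm:universal} tests a module against infinitely many environments. In one given system, decomposability consists of finitely many equations, and these need not say much about the lifetime laws.

\begin{example}\label{ex:dice}
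As in the construction of fair dice \cite{For23}, consider the word $1221\,3443\,1221$. Let $T_1,\ldots,T_4$ be independent, with $T_i$ uniform on the union of the intervals $[p-1,p]$ such that the $p$-th letter is $i$. The law of the failure order is invariant under each of the transpositions $(1\,2)$ and $(3\,4)$. Hence $q$ is decomposable for the modules $\{1,2\}$ and $\{3,4\}$, although the four laws are distinct.
\end{example}

We now show that the situation changes when the modules have lifetime laws in common.

\subsection{Independent components}

Two continuous c.d.f.'s $F$ and $G$ are \emph{separated} if $\{F(t),G(t)\}=\{0,1\}$ for some $t$. Equivalently, independent components with these laws fail in a deterministic order. Write $\oF=1-F$ and $\oG=1-G$, and set
\[
\Delta=\int(F-G)^2\,dF=\int(F-G)^2\,dG,\qquad\eta=\frac16-\frac\Delta2.
\]
The two integrals agree because $\int(F-G)^2\,d(F-G)=0$. Since $F-G$ is a Lipschitz function of $F+G$, we have $\Delta=0$ only if $F=G$.

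\begin{lemma}\label{lem:eta}
If $F$ and $G$ are not separated, then $\eta>0$. Let $M$ be a set of independent components containing two components $i$ and $l$ with c.d.f.'s $F$ and $G$. Then the vector
\[
\bfd(M)=\sum_{B\subseteq M\setminus\{i,l\}}\big(q^M(B\cup\{i\}),\,q^M(B\cup\{l\})\big)\in\R^2
\]
satisfies
\begin{equation}\label{eq:d}
\bfd(M)~=~(\eta,\eta)+\int(\oF G,\,F\oG)\,d\Lambda_M.
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square and integrating by parts gives
\[
2\eta=\int(2FG-G^2)\,dF=\int G\oG\,dF+\int F\oF\,dG.
\]
If this is zero, then $F$ is constant on the interval $\{0<G<1\}$ and the constant is $0$ or $1$. By continuity, $F$ and $G$ are then separated.

The first coordinate of $\bfd(M)$ is $\sum_{h\in M}\Pr(T_l<T_h\le T_i)$. The term $h=l$ is zero, the term $h=i$ is $\int G\,dF$, and every other term is $\int\oF G\,dF_h$. Subtracting $\int\oF G\,d\Lambda_M$ leaves
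\[
\int G\,dF-\int\oF G\,dF-\int\oF G\,dG=\int\big(FG-\tfrac12G^2\big)\,dF=\eta.
\]
The second coordinate follows by exchanging $F$ and $G$, which does not change $\eta$.
\end{proof}

The integral in \eqref{eq:d} is additive over modules, whereas the term $(\eta,\eta)$ is not. The next proof rests on this difference.

\begin{theorem}\label{thm:rigid}
Assume that all components are independent, and that each of the $r\ge2$ modules contains a component with c.d.f.\ $F$ and a component with c.d.f.\ $G\ne F$. If $q$ is decomposable, then $F$ and $G$ are separated.
\end{theorem}

\begin{proof}
Let $i_j,l_j\in C_j$ have c.d.f.'s $F,G$. For $B\subseteq C'_j=C_j\setminus\{i_j,l_j\}$ set
\[
\bfw_j(B)=\big(q^{C_j}(B\cup\{i_j\}),\,q^{C_j}(B\cup\{l_j\})\big).
\]

\emph{Step 1: all the vectors $\bfw_j(B)$ lie on one line $L$ through the origin.}
Let $I=\{t:0<F(t)+G(t)<2\}$. This is an open interval, and it is the set where $\oF G+F\oG>0$. Say that $B\subseteq C'_j$ is \emph{possible at} $t$ if it has positive probability of being the set of survivors in $C'_j$ at time $t$. This is an open condition on $t$.

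By considering rational times, we see that a set has positive relative quality if and only if, at some fixed time, it is the set of survivors with positive probability. Thus $\bfw_j(B)\ne0$ if and only if $B$ is possible at some $t\in I$. Likewise, if $B_1,\ldots,B_r$ are possible at the same $t\in I$, then $c(|B_1|+1,\ldots,|B_r|+1)>0$.

Fix such $t$ and $B_1,\ldots,B_r$. For $j\ge3$, add $i_j$ or $l_j$ to $B_j$ so as to get a set $A_j$ with $q^{C_j}(A_j)>0$. Let $A'=B_1\cup B_2\cup A_3\cup\cdots\cup A_r$. The permutation $(i_1\,i_2)(l_1\,l_2)$ preserves the joint law of the lifetimes, so
\[
q(A'\cup\{i_1,l_2\})=q(A'\cup\{l_1,i_2\}).
\]
Factor both sides by decomposability and cancel the positive common factors. We obtain $\det(\bfw_1(B_1),\bfw_2(B_2))=0$. The same argument applies to any two modules. Since $r\ge2$, the nonzero vectors $\bfw_j(B)$, with $j\in[r]$ and $B$ possible at $t$, all span the same line $L(t)$. This line is locally constant in $t$, hence constant on $I$.

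\emph{Step 2: if $F$ and $G$ are not separated, then $L$ is the diagonal.}
We have $\bfd(C_j)=\sum_B\bfw_j(B)\in L$. Define $\bfd(C)$ using $i_1$ and $l_1$. By decomposability it is a linear combination of the vectors $\bfw_1(B)$, so it also lies in $L$. By \eqref{eq:d},
\[
(r-1)(\eta,\eta)~=~\sum_{j=1}^r\bfd(C_j)-\bfd(C)~\in~L,
\]
and $\eta>0$ by Lemma~\ref{lem:eta}.

\emph{Step 3: $L$ is not the diagonal.}
Otherwise each function $g_j(A)=\uno_{\{i_j\in A\}}-\uno_{\{l_j\in A\}}$ is centered on $C_j$, so $Q(g_1,g_2,1,\ldots,1)=0$. As all components are independent, we may compute this sum by applying \eqref{eq:Q} to the partition into $\{i_1,l_1\}$, $\{i_2,l_2\}$, and singletons. On each pair we have $u_{g_j}=G-F$ and $d\mu_{g_j}=G\,dF-F\,dG$. Each singleton $h$ contributes $\int(G-F)^2\,dF_h\ge0$. Therefore
\[
0~\ge~2\int(G-F)(G\,dF-F\,dG)~=~2\Delta-\int F\,d\big((G-F)^2\big)~=~3\Delta.
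\]
This contradicts $F\ne G$.
\end{proof}

For a module $M$, let $\cR(M)$ be the set of integers $r\ge2$ such that $q$ is decomposable for $r$ independent copies of $M$.

\begin{corollary}\label{cor:indep}
The following are equivalent for a module $M$ with independent components.
\begin{enumerate}
\item[(i)] $\cR(M)\ne\varnothing$.
\item[(ii)] $M$ has property \textup{(W)}.
\item[(iii)] $M$ has property \textup{(S)}.
\item[(iv)] Any two components of $M$ have equal or separated c.d.f.'s.
\end{enumerate}
In that case $\cR(M)$ contains every $r\ge2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:rigid} gives (i)$\Rightarrow$(iv). Under (iv) the module consists of i.i.d.\ groups that fail one after another. The failure order is then independent of the order statistics, which gives (iii). In turn, (iii) implies (ii), and by Theorem~\ref{thm:universal} it implies that $\cR(M)$ contains every $r\ge2$.

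Assume (ii). Take two components with c.d.f.'s $F$ and $G$, and use the notation of Step~1 for the single module $M$. By Lemma~\ref{lem:WS},
\begin{equation}\label{eq:state}
\Pr(X(t)=A)=q^M(A)\Pr(|X(t)|=|A|).
\end{equation}
Hence, if $B$ is possible at $t\in I$, the nonzero vectors $\bfw(B)$ and $(\oF G,F\oG)(t)$ are proportional. Their direction is locally constant in $t$, so all these vectors lie on one line $L$. By \eqref{eq:d}, $(\eta,\eta)\in L$. Thus either $F$ and $G$ are separated, or $\oF G=F\oG$ everywhere, that is, $F=G$.
\end{proof}

For instance, take two or more identical modules made of independent components whose lifetimes have support $[0,\infty)$. The modular formula then holds for all structures only if all the lifetimes are i.i.d.

\subsection{Dependent components}

When dependence inside the module is allowed, the answer can depend on the number of copies.

\begin{theorem}\label{thm:spectrum}
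For any module $M$, the set $\cR(M)$ is a singleton or has the form $\{r:2\le r\le R\}$ with $R\in\{1,2,\ldots,\infty\}$. If it has at least two elements, then $M$ has property \textup{(W)}. It is infinite if and only if $M$ has property \textup{(S)}. Each of these sets occurs for some two-component module with a bounded joint density.
\end{theorem}

\begin{proof}
If $r\in\cR(M)$ and $g$ is centered, then \eqref{eq:Q} gives
\[
0=Q(g,g,1,\ldots,1)=2\int u_g\,d\mu_g+(r-2)\int u_g^2\,d\Lambda.
\]
If this holds for two values of $r$, then $u_g=0$, and (W) follows.

Assume (W). By Lemma~\ref{lem:Q} and symmetry, $r\in\cR(M)$ if and only if
\[
\int u_{g_2}\cdots u_{g_r}\,d\mu_g=0
\]
for all centered $g$ and all $g_2,\ldots,g_r$. Taking $g_r=1$ shows that $\cR(M)$ is an initial segment. Taking each $g_l$ equal to $1$ or to $m-|A|$ gives $\int\Lambda^j\,d\mu_g=0$ for $j<r$. If $\cR(M)$ is infinite, all moments of the image of $\mu_g$ under $\Lambda$ vanish. This image is supported in $[0,m]$, so $\mu_g=0$ and (S) holds. The converse is in Theorem~\ref{thm:universal}.

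It remains to construct the examples. Let $J=[\frac14,\frac34]$. Let $u$ be Lipschitz and $v$ bounded and measurable, both vanishing outside $J$, with $\int v=0$. For $0<s<t<1$ put
\[
f(s,t)=4\,\uno_{\{s<1/4\}}\,v(t)+4\,(v+u')(s)\,\uno_{\{t>3/4\}}.
\]
For small $\epsilon>0$, let $(T_1,T_2)$ have density $1+\epsilon f(s,t)$ at $(t,s)$ and $1-\epsilon f(s,t)$ at $(s,t)$. The order statistics are distributed as those of two independent uniform variables, and $\Pr(T_1>T_2)=\frac12$.

The centered functions are the multiples of the function $g$ that equals $1/(2\epsilon)$ at $\{1\}$, equals $-1/(2\epsilon)$ at $\{2\}$, and vanishes elsewhere. Integrating $f$ in each variable gives $d\mu_g=v\,dt$ and $d\mu'_g=(v+u')\,dt$, so $u_g=u$. Also $u_{e_a}=\binom2a(1-t)^at^{2-a}$ and $d\mu_{e_a}=\frac a{1-t}u_{e_a}\,dt$. By Lemma~\ref{lem:Q}, $r\in\cR(M)$ if and only if
\begin{equation}\label{eq:moments}
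\int_J(1-t)^b\,t^{2(r-j)-b}\Big(j\,u^{j-1}v+\frac b{1-t}\,u^j\Big)\,dt=0
\end{equation}
for $1\le j\le r$ and $0\le b\le2(r-j)$. Here $j$ counts the arguments of $Q$ equal to $g$.

If $u=0$, these equations say that $v$ is orthogonal to the polynomials of degree at most $2r-2$. Taking for $v$ the Legendre polynomial of degree $2R-1$ on $J$ yields $\{r:2\le r\le R\}$, and $v=0$ yields $R=\infty$.

Now fix $r$ and take $u(t)=\sin4\pi t$ on $J$. Since the sine is not an algebraic function, the functions $(1-t)^bt^{2(r-j)-b}u^{j-1}$ are linearly independent on $J$. Their Gram matrix is invertible, so \eqref{eq:moments} has a solution $v$ in their span. Adding the equations with $j=1$, with weights $\binom{2r-2}b$, gives $\int v=-(2r-2)\int u=0$, as required. Thus $r\in\cR(M)$. Since $u\ne0$, property (W) fails, and so $\cR(M)=\{r\}$.
\end{proof}

\begin{remark}
In these examples $q^M$ is symmetric and $c$ is hypergeometric, so $\widetilde q(A)=1/\binom n{|A|}$. There is thus a pair of dependent components such that the probability signature of every structure on $17$ independent copies of the pair equals its structural signature, while this fails for every other number $r\ge2$ of copies.
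\end{remark}

\section{Accuracy of the modular formula}

The quantity $\widetilde P_{n-k}$ is defined whether or not $q$ is decomposable. We now study it as an approximation of $\overline P_{n-k}$.

\subsection{The worst case}

Let $\xi_1,\ldots,\xi_r$ be independent standard exponential variables, with $r\ge2$. For $y\in[0,\infty)^r$ write $|y|=\sum_jy_j$. Put $\rho=\min_j\xi_j$ and $\Pi=e^{\rho-|\xi|}$. Thus $\Pi$ is the product of the $r-1$ smallest of the uniform variables $e^{-\xi_j}$. Conditioning on the largest one gives
\begin{equation}\label{eq:Pi}
\E\,\Pi=\int_0^1rx^{r-1}(x/2)^{r-1}\,dx=\frac{r\,2^{1-r}}{2r-1}.
\end{equation}

\begin{lemma}\label{lem:transport}
Let $\Omega\subseteq[0,\infty)^r$ be a Borel set, and let $h(\xi)$ be the Lebesgue measure of the set of $\alpha\in[0,\rho]$ such that
\[
y=\xi-(\alpha,\rho-\alpha,\ldots,\rho-\alpha)\in\Omega.
\]
Then $\E[\Pi\,h(\xi)]\le\E[(1-e^{-|\xi|})\uno_\Omega(\xi)]$.
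\end{lemma}

\begin{proof}
The left-hand side is $\iint e^{\rho-2|\xi|}\uno_\Omega(y)\,d\alpha\,d\xi$. Since $|\xi|\ge|y|+\rho$, the exponential is at most $e^{-2|y|}$. Write $\xi_*=\min_{j\ge2}\xi_j$ and $y_*=\min_{j\ge2}y_j$.

Where $\xi_1\le\xi_*$, we have $y_1=\xi_1-\alpha$ and $y_j=\xi_j-\xi_1+\alpha$ for $j\ge2$. The map $(\xi,\alpha)\mapsto(y,\alpha)$ is injective and volume preserving, and $0\le\alpha\le y_*$ on its image.

Where $\xi_1>\xi_*$, put $\beta=\xi_*-\alpha$. Then $y_1=\xi_1-\xi_*+\beta$ and $y_j=\xi_j-\beta$ for $j\ge2$. The map $(\xi,\alpha)\mapsto(y,\beta)$ is injective and volume preserving, and $0\le\beta\le y_1$ on its image.

The integral is therefore at most $\int_\Omega(y_1+y_*)e^{-2|y|}\,dy$. We conclude from $y_1+y_*\le|y|$ and $se^{-s}\le1-e^{-s}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every system of $r\ge2$ independent modules and every $k$,
\[
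|\overline P_{n-k}-\widetilde P_{n-k}|~\le~1-\frac{r\,2^{1-r}}{2r-1}.
\]
For each $r$, no smaller constant is valid for all module sizes, even for identical modules connected in series.
\end{theorem}

\begin{proof}
Replacing each $T_i$ by $1/T_i$, each structure by its dual, and $k$ by $n-k$ changes the sign of the error. So it suffices to bound $\overline P_{n-k}-\widetilde P_{n-k}$ from above.

Let $K_j$ be the least $a$ such that $\chi_j$ equals $1$ on the set of the $a$ longest-lived components of $C_j$. The $K_j$ are independent, with c.d.f.'s $H_j(a)=\overline P^j_{n_j-a}$. Let $H_j^{-1}(x)=\min\{a:H_j(a)\ge x\}$. Using extra independent randomness, choose $U_j$ uniformly between $H_j(K_j-1)$ and $H_j(K_j)$. The $U_j$ are then independent and uniform on $(0,1)$, and $K_j=H_j^{-1}(U_j)$. We take $\xi_j=-\log U_j$.

Let $(N_1,\ldots,N_r)$ be the profile of $C^{(k)}$, and put $x_j=H_j(N_j)$. Module $j$ works in state $C^{(k)}$ if and only if $K_j\le N_j$, that is, $U_j\le x_j$. By \eqref{eq:formula},
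\[
\overline P_{n-k}-\widetilde P_{n-k}=\E Z,\qquad Z=\psi(\{j:U_j\le x_j\})-\widehat\psi(x_1,\ldots,x_r).
\]
In view of \eqref{eq:Pi}, we must show that $\E Z\le1-\E\,\Pi$.

Suppose first that $\psi$ is not the series structure on all $r$ inputs. Then every minimal path set of $\psi$ is a proper subset of $[r]$. If the first term of $Z$ is $1$, some such set $B$ satisfies $U_j\le x_j$ for all $j\in B$. In that case
\[
\widehat\psi(x)\ge\prod_{j\in B}x_j\ge\prod_{j\in B}U_j\ge\Pi.
\]
Otherwise $Z\le0$. In both cases $Z\le1-\Pi$.

Now let $\psi$ be the series structure, and set
\[
\Omega=\Big\{y\in[0,\infty)^r:\sum_jH_j^{-1}(e^{-y_j})>k\Big\}.
\]
By Lemma~\ref{lem:transport}, it suffices to prove the pointwise inequality
\begin{equation}\label{eq:pointwise}
Z~\le~1-\Pi+\Pi\,h(\xi)-(1-e^{-|\xi|})\uno_\Omega(\xi).
\end{equation}
There are three cases.
\begin{itemize}
\item Suppose that $U_j\le x_j$ for all $j$. Then $\sum_jK_j\le\sum_jN_j=k$, so $\xi\notin\Omega$. Let $d_j=\log(x_j/U_j)\ge0$ and $d=\sum_jd_j$. If $d_1<\alpha<d_1+\rho-d$, the point $y$ of Lemma~\ref{lem:transport} satisfies $e^{-y_j}>x_j$ for all $j$. Then $H_j^{-1}(e^{-y_j})>N_j$ for all $j$, so $y\in\Omega$. Hence $h(\xi)\ge\rho-d$, and
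\[
Z=1-\prod_jx_j=1-\Pi\,e^{d-\rho}\le1-\Pi+\Pi\,h(\xi).
\]
\item Suppose that $\xi\in\Omega$. Then $Z\le0$. Since $\Omega$ is closed under decreasing the coordinates, $h(\xi)=\rho$. The right-hand side of \eqref{eq:pointwise} equals $\Pi\,(e^{-\rho}-1+\rho)\ge0$.
\item In the remaining case, $Z\le0$ and $\xi\notin\Omega$, so \eqref{eq:pointwise} is clear.
\end{itemize}

To prove sharpness, fix an integer $p\ge1$, let $m=r(p+1)$, and take $\chi(z)=z_1\wedge(z_2\vee\cdots\vee z_m)$. Let $\tau$ be uniform on $(0,1)$, let $K=\lceil p\tau\rceil+1$, and let $0<\epsilon<1/m$. Define
\[
T_i=\tau+1+i\quad(i\le K),\qquad T_i=\tau+\epsilon i\quad(i>K).
\]
The module loses $m-K$ components in a short burst after time $\tau$. It then fails together with component $1$, after time $2$. Thus $K$ has the same meaning as above, and its c.d.f.\ is $H(a)=(a-1)/p$ for $1\le a\le p+1$.

Connect $r$ independent copies in series and take $k=m$. With probability tending to $1$ as $\epsilon\to0$, the bursts are disjoint. There are then more than $k$ survivors before the last burst and at most $k$ after it. So $N_j=K_j$ and $x_j=\lceil p\tau_j\rceil/p$ for all modules but the one with the largest $\tau_j$. For that module, $N_j\ge p+1$ and $x_j=1$. In particular, all modules work in state $C^{(k)}$. Letting $\epsilon\to0$ and then $p\to\infty$, we obtain $\overline P_{n-k}\to1$ and $\widetilde P_{n-k}\to\E\,\Pi$.
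\end{proof}

\begin{remark}
For two independent modules the constant is $2/3$. For two arbitrarily dependent modules it is $5/6$. Indeed, the $U_j$ are still uniform, $Z\le1-U_1U_2$, and $\E\,U_1U_2\ge1/6$ because $\E(U_1+U_2-1)^2\ge0$. The example above with $\tau_2=1-\tau_1$ and $k=p+3$ approaches this bound.
\end{remark}

\subsection{Many copies of one module}

Fix a module $M$ and take $r$ independent copies of it, so that $n=rm$. Let $\varepsilon_r(\delta)$ be the maximum of $|\overline P_{n-k}-\widetilde P_{n-k}|$ over all structures $\psi,\chi_1,\ldots,\chi_r$ and all $k$ with $\delta n\le k\le(1-\delta)n$. Write $p_a(t)=\Pr(|X(t)|=a)$.

\begin{theorem}\label{thm:three}
For every sufficiently small $\delta>0$, the following hold as $r\to\infty$.
\begin{enumerate}
\item[(a)] If $M$ has property \textup{(S)}, then $\varepsilon_r(\delta)=0$.
\item[(b)] If $M$ has property \textup{(W)} but not \textup{(S)}, then $\liminf\sqrt r\,\varepsilon_r(\delta)>0$. If moreover $p_0(t),\ldots,p_m(t)>0$ whenever $0<\Lambda(t)<m$, then $\varepsilon_r(\delta)=O(r^{-1/2})$.
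\item[(c)] If $M$ does not have property \textup{(W)}, then $\varepsilon_r(\delta)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is in Theorem~\ref{thm:universal}. For $\ell\in[r]$, let $\psi_\ell$ be the structure that works when at least $\ell$ inputs work.

\emph{Part \textup{(c)}.} Choose $\chi$ and $t$ with $u_\chi(t)\ne u_{\chi^\circ}(t)$. Necessarily $0<\Lambda(t)<m$. Give every module the structure $\chi$, and let $k=\lfloor r(m-\Lambda(t))\rfloor$. The number of survivors at time $t$ is $k+o(r)$ in probability. Hence $C^{(k)}$ differs from the set of survivors at time $t$ in $o(r)$ components.

By the law of large numbers, the proportion of working modules in state $C^{(k)}$ tends in probability to $u_\chi(t)$. In the notation of the previous proof, $\frac1r\sum_jx_j$ tends to $u_{\chi^\circ}(t)$. Choose $\ell$ so that $\ell/r$ tends to the midpoint of these two limits. Now $\widehat\psi_\ell(x)$ is the probability that a sum of independent Bernoulli variables with means $x_j$ is at least $\ell$. By Chebyshev's inequality, one of $\overline P_{n-k}$ and $\widetilde P_{n-k}$ tends to $1$ and the other tends to $0$.

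\emph{Part \textup{(b)}.} For $B\subseteq M$, let $\nu_B$ be the measure $\mu_g$ associated with the centered function $g(A)=\uno_{\{A=B\}}-q^M(B)e_{|B|}(A)$. Then $\sum_{|B|=a}\nu_B=0$ and $|\nu_B|\le\mu_{e_{|B|}}$, and $\nu_B=0$ if $q^M(B)=0$. Apply \eqref{eq:Q} to $q(A)$ and to $c(\bfa)$, and use \eqref{eq:state}. For nonempty $A$ we get
\begin{equation}\label{eq:diff}
q(A)-\widetilde q(A)=\sum_{j=1}^r\int\prod_{l\ne j}\Pr(X(t)=A_l)\,d\nu_{A_j}(t).
\end{equation}

We start with the lower bound. Since (S) fails, $\nu=\nu_B\ne0$ for some $B$. Let $a=|B|$, so that $0<a<m$. Let $\chi(A)=1$ if and only if $|A|>a$ or $A=B$. Denote by $D(k,\ell)$ the signed error when all modules have structure $\chi$ and $\psi=\psi_\ell$.

Among $r-1$ copies, let $V_t$ be the number of surviving components and $W_t$ the number of working modules at time $t$. We have $\uno_{\{\chi+W_t\ge\ell\}}=\uno_{\{W_t\ge\ell\}}+\chi\,\uno_{\{W_t=\ell-1\}}$. Since the measures $\nu_A$ sum to zero over the sets of each size, \eqref{eq:diff} gives
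\[
D(k,\ell)=r\int\Pr(V_t+a=k,\,W_t+1=\ell)\,d\nu(t).
\]

The image of $\nu$ under $m-\Lambda$ is nonzero and has no atoms. So for small $\delta$ there is a continuous function $f$, supported in $[\delta m,(1-\delta)m]$, with $|f|\le1$ and $\theta=\int f(m-\Lambda)\,d\nu>0$. By the law of large numbers and dominated convergence,
\begin{equation}\label{eq:theta}
\frac1r\sum_{k,\ell}f(k/r)\,D(k,\ell)=\int\E f\Big(\frac{V_t+a}r\Big)\,d\nu(t)~\longrightarrow~\theta.
\end{equation}

As $t$ varies, the mean of $(V_t+a,W_t+1)$ describes a curve that is monotone in both coordinates, hence of length at most $(m+1)r$. For a constant $\kappa$, let $\Gamma$ be the set of lattice points within distance $\kappa\sqrt r$ of this curve. Then $|\Gamma|=O(r^{3/2})$. By Chebyshev's inequality, the points outside $\Gamma$ contribute at most $(m^2+1)\|\nu\|/\kappa^2$ in absolute value to \eqref{eq:theta}, where $\|\nu\|$ is the total variation. Choose $\kappa$ so that this is at most $\theta/2$. For large $r$, some point of $\Gamma$ with $f(k/r)\ne0$ then satisfies $|D(k,\ell)|\ge r\theta/(3|\Gamma|)$. This proves the lower bound.

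For the upper bound, fix a nonzero profile $\bfa$ and put
\[
c_j=\int\prod_{l\ne j}p_{a_l}\,d\mu_{e_{a_j}},\qquad f_j(B)=\frac1{q^M(B)}\int\prod_{l\ne j}p_{a_l}\,d\nu_B\quad(|B|=a_j),
\]
with $f_j(B)=0$ if $q^M(B)=0$. Then $\sum_jc_j=c(\bfa)$, and for $A$ of profile $\bfa$ equation \eqref{eq:diff} reads
\[
q(A)-\widetilde q(A)=\Big(\prod_lq^M(A_l)\Big)\sum_jf_j(A_j).
\]
Under the product law $\prod_lq^M(A_l)$, the variables $f_j(A_j)$ are independent and have mean zero. They are bounded by $c_j/\omega$, where $\omega$ is the least positive value of $q^M$.

Let $r_*(\bfa)=\min_{0\le b\le m}|\{j:a_j=b\}|$, and suppose that it is positive. Since $c_j$ depends on $j$ only through $a_j$, we have $c_j\le c(\bfa)/r_*(\bfa)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_{A\text{ of profile }\bfa}|q(A)-\widetilde q(A)|~\le~\frac1\omega\Big(\sum_jc_j^2\Big)^{1/2}\le~\frac{c(\bfa)}{\omega\sqrt{r_*(\bfa)}}.
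\end{equation}
For every profile, the left-hand side is also at most $2c(\bfa)$.

By compactness, there is $\gamma>0$ such that $p_b(t)\ge3\gamma$ for all $b$ whenever $\delta m\le\Lambda(t)\le(1-\delta)m$. Given $k$, choose $t$ with $r(m-\Lambda(t))=k$. By Chebyshev's inequality, the following hold at time $t$ with probability $1-O(1/r)$, uniformly in $k$: for each $b$ at least $2\gamma r$ modules have $b$ survivors, and the total number of survivors is within $\gamma r$ of $k$. On this event the profile of $C^{(k)}$ satisfies $r_*\ge\gamma r$. Summing \eqref{eq:CS} over the profiles gives $\varepsilon_r(\delta)=O(r^{-1/2})$.
\end{proof}

All three cases occur. The examples with $u=0$ and $v\ne0$ in the proof of Theorem~\ref{thm:spectrum} fall under (b) and satisfy the positivity condition. By Corollary~\ref{cor:indep}, a module with independent components always falls under (a) or (c). It falls under (c) as soon as two of its components have distinct laws that are not separated, however close these laws may be.

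\section{Conclusion}

Independence of the modules does not justify the modular formula for the probability signature. For the formula to hold in every independent environment, a module needs an internal property, namely Samaniego's property (S). For identical modules with independent components, this property is already necessary with two copies, and it leaves only i.i.d.\ groups that fail in a fixed order. Without decomposability, the error can approach $2/3$ with two independent modules, and it can tend to $1$ as copies of a fixed module are added.

We leave two questions open. We do not know the best constant in Theorem~\ref{thm:sharp} when the components inside the modules are also independent. Nor do we know whether Theorem~\ref{thm:rigid} remains true when the two laws are only required to occur together in two of the modules. Example~\ref{ex:dice} shows that one module is not enough.

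\end{document}
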